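# The extremal dependence of almost every ReLU generator

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generative network fed with light-tailed noise has light-tailed margins, but margins can be corrected afterwards. Whether it can produce the right *dependence* between extremes is a separate question. We answer it for fully connected ReLU and leaky ReLU networks of any depth, width and latent dimension. Let the noise have independent coordinates with density proportional to $\exp(-|z|^\tau/\tau)$, $\tau>0$. For almost all weights giving unbounded outputs, the stable tail dependence function (stdf) exists and is built from products of asymmetric Laplace densities. This determines exactly which stdfs can be approximated on parameter sets of positive measure. The class is the same for every $\tau$, has an explicit integral representation in dimension two, and contains the Gumbel and Hüsler–Reiss models. Yet it is nowhere dense, and nowhere density persists for bounded outputs and for uniform noise. Almost every such generator, however large, therefore stays a fixed distance away from simple factor models that one linear layer reproduces from Pareto noise. The exceptional null set cannot be removed: on it, Gaussian generators approximate every stdf.

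**Keywords:** Generative modeling, extremes, tail dependence, D-norms, ReLU networks

**MSC2020:** 60G70, 68T07, 62G32, 60E07

## 1 Introduction

**Statement of the problem.** A generative model simulates a random vector as $\mathcal G_\theta(Z)$, where $\mathcal G_\theta$ is a neural network and $Z$ is a noise with independent coordinates. To simulate extremes, one may keep the usual Gaussian or uniform noise and transform the margins, as in evtGAN [BZV+22]. One may also switch to power-law noise [HCL+21, GGP24]. Both approaches can deliver the correct margins. What separates them is the dependence between extremes, which the stdf measures and which marginal transformations leave unchanged. This raises two questions. Which stdfs does an ordinary generator produce? Can a larger network replace power-law noise?

**State of the art.** For power-law noise, Lafon, Naveau and Fablet [LNF23] showed that ReLU generators preserving the tail index have atomic angular measures. Our starting point is the work of Girard, Gobet and Pachebat [GGP24]. They prove that $N$ Fréchet inputs and one layer reproduce any stdf with $N$ atoms, and approximate any $d$-variate stdf at rate $N^{-1/(d-1)}$. See [EGS26] for a survey.

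For light-tailed noise, the classical obstruction [JKYB20, HCL+21] concerns margins. As for dependence, nondegenerate Gaussian vectors are asymptotically independent [Sib60], and so are their perturbations by bounded neural factors [NGK26]. In [GGP24, Section 3.2.2], the weaker performance of Gaussian GANs is explained by asserting the same for piecewise linear images of Gaussian vectors. This assertion does not hold in general. For Gaussian $Z$, the pair
$$\big(Z_1-|Z_2|,\ Z_1-2|Z_2|\big)$$
has tail dependence coefficient $3/4$ (Section B.6). That corners can create dependence in light tails is known for homothetic densities [BN12] and random scale constructions [EOW19]. To our knowledge, the stdfs that the corners of a network create have not been determined.

**Our contributions.** We compute the stdf of almost every generator with Gaussian, Laplace or any other exponential-power noise (Theorem 2.3). We deduce the exact set of stdfs that can be approximated on parameter sets of positive measure (Theorem 2.5), and describe it explicitly in dimension two (Theorem 2.6). We then show that these generators, and those with uniform noise, miss an open dense set of stdfs at every network size (Theorem 2.7). The advantage of power-law noise put forward in [GGP24] is thus a theorem about almost all parameters. It is false for all parameters (Proposition 2.8).

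The proofs draw on three existing ideas: dominating points in large deviations [Ney83], generic nondegeneracy in optimization [SR79] and in ReLU networks [GL22], and Hellinger transforms of statistical experiments [LC86]. The main observation is that, along its dominating direction, a generic network of any depth becomes a sum of one-variable functions after a change of coordinates with constant Jacobian.

**Organization of the paper.** Section 2 states the main results. Section 3 applies them to standard models and to trained networks. Background material and proofs are in the Appendix.

**Notations.**

- $[n]=\{1,\dots,n\}$, $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.
- $|z|$ is the Euclidean norm, and $\|z\|_\tau=(\sum_j|z_j|^\tau)^{1/\tau}$ for $\tau>0$.
- $\mathbb R^S$ is the space of vectors supported on $S$, and $x_I$ is the restriction of $x$ to $I$.
- "Almost every" refers to Lebesgue measure. The positive constants $c,C$ may change from line to line.

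## 2 Dependence in the extremes of generic generators: Theory

### 2.1 Measuring dependence in extremes

**Definition 2.1.** A random vector $X\in\mathbb R^d$ with marginal cdfs $F_i$ has stdf $\ell$ if the following limit exists and is finite for all $x\in(0,\infty)^d$:
$$\ell(x)=\lim_{\varepsilon\to0}\varepsilon^{-1}\,\mathbb P\big(\exists i\in[d]:\ 1-F_i(X_i)\le\varepsilon x_i\big).$$

The set $\mathcal S_d$ of stdfs consists of the D-norms [Fal19], that is, of the functions
$$\ell(x)=\int\max_{i\in[d]}x_if_i\,\mathrm d\mu,\tag{2.1}$$
where $f_1,\dots,f_d$ are probability densities for a measure $\mu$. When $\mu$ is a probability, the random vector $(f_i)$ is called a generator of the D-norm. We use the distance of [GGP24],
$$\operatorname{dist}(\ell,\ell')=\sup_x|\ell(x)-\ell'(x)|/\|x\|_\infty .$$

**Definition 2.2.** A *separable gauge* on $\mathbb R^r$ is a function $\phi(u)=\sum_{k\in[r]}(a_ku_k^++\bar a_ku_k^-)$ with all $a_k,\bar a_k>0$. A *Laplace product* with $r$ factors is a stdf
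$$\ell(x)=\int_{\mathbb R^r}\max_{i}\ x_i\,\frac{e^{-\phi_i(u)}}{\int e^{-\phi_i}}\ \mathrm du,\tag{2.2}$$
where the $\phi_i$ are separable gauges, with coefficients $a_{ik},\bar a_{ik}$. For $r=0$ this means $\ell(x)=\max_ix_i$. We denote by $\mathcal L_d$ the closure in $\mathcal S_d$ of the set of all Laplace products.

### 2.2 Generators and latent noises

**Neural networks.** Fix $\kappa\in[0,1)$ and let $\sigma(u)=\max(u,\kappa u)$. An architecture is a list of widths $N_0=N,N_1,\dots,N_L=d$. The generator with parameters $\theta=(W,b)$ is defined by
$$h^{(0)}=z,\qquad u^{(l)}=W_lh^{(l-1)}+b_l,\qquad h^{(l)}=\sigma(u^{(l)}),\qquad \mathcal G_\theta(z)=u^{(L)}.$$
We say that it has *unbounded outputs* if each of its coordinates is unbounded above on the support of the noise. Strictly increasing transformations of the outputs do not change the stdf, so all results cover generators followed by a correction of the margins.

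**Noises.** The *exponential-power noise* of shape $\tau>0$ has density proportional to $e^{-V}$, where $V(z)=\|z\|_\tau^\tau/\tau$. It is Gaussian for $\tau=2$ and Laplace for $\tau=1$. For $\tau<1$ it has no exponential moment. The *uniform noise* is uniform on $[-1,1]^N$.

### 2.3 New classification results for the stdf

**Theorem 2.3.** *Fix an architecture and an exponential-power noise $Z$. For almost every $W$ and every $b$, if $\mathcal G_\theta$ has unbounded outputs, then $\mathcal G_\theta(Z)$ has a stdf. It does not depend on $b$ and has the form*
$$\ell(x)=\sum_{I}\ell_I(x_I),\tag{2.3}$$
*where $I$ runs over a partition of $[d]$ and each $\ell_I$ is a Laplace product with at most $N-1$ factors.*

Depth and width thus affect only the partition and the coefficients. To compare noises, we ask for approximations that do not require the parameters to lie in a null set.

**Definition 2.4.** A stdf $\ell$ is *stably attainable* from a given law of the latent coordinates if the following holds for every $\varepsilon>0$. There are an architecture and a set of parameters of positive measure on which the generator has unbounded outputs and a stdf within distance $\varepsilon$ of $\ell$.

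**Theorem 2.5.** *For every $\tau>0$, the set of stdfs stably attainable from exponential-power noise is exactly $\mathcal L_d$. Open sets of networks with one hidden layer suffice to attain it. For Pareto noise of any index, the stably attainable set is all of $\mathcal S_d$.*

The Pareto statement is essentially that of [GGP24] and is included for comparison.

We next identify $\mathcal L_2$, which contains all bivariate margins of elements of $\mathcal L_d$. The *Hellinger transform* of a bivariate stdf (2.1) is
$$H_\ell(s)=\int f_1^sf_2^{1-s}\,\mathrm d\mu,\qquad 0<\operatorname{Re}s<1.$$
It depends only on $\ell$ and determines it (Section A.2).

**Theorem 2.6.** *A stdf $\ell\in\mathcal S_2$ belongs to $\mathcal L_2$ if and only if either $\ell(x)=x_1+x_2$, or there is a finite positive measure $\rho$ on $[0,1]$, possibly zero, such that*
$$H_\ell(s)=\exp\left(-\int_{[0,1]}\frac{s(1-s)}{st+(1-s)(1-t)}\,\rho(\mathrm dt)\right).\tag{2.4}$$
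*For $\ell\in\mathcal L_2$, the function $\omega\mapsto|H_\ell(1/2+\mathrm i\omega)|$ is nonincreasing on $[0,\infty)$, and the spectral measure has at most one atom in the open simplex.*

Since $\rho$ can be divided by any integer, these stdfs are infinitely divisible for the multiplication of D-norms [Fal19]. This echoes the Goldie–Steutel theorem on mixtures of exponential laws [Ste67].

The next result makes no assumption on the outputs and includes uniform noise.

**Theorem 2.7.** *Let $d\ge2$. There is a closed, nowhere dense set $\mathcal R_d\subset\mathcal S_d$, containing $\mathcal L_d$, with the following properties.*

1. *For every exponential-power or uniform noise, every architecture and almost every $\theta$, either some output has an atom at its upper endpoint, in which case there is no stdf, or the stdf exists and belongs to $\mathcal R_d$.*
2. *No element of $\mathcal R_d$ has a bivariate margin whose spectral measure consists of finitely many atoms, at least three, all in the open simplex.*

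The words "almost every" are essential.

**Proposition 2.8.** *With Gaussian noise, the stdfs of generators with two hidden layers and unbounded outputs are dense in $\mathcal S_d$.*

## 3 Illustrations and consequences

### 3.1 The Gumbel and Hüsler–Reiss models

**Proposition 3.1.** *The set $\mathcal L_d$ contains the stdf $\|x\|_\beta$ of the Gumbel copula for every $\beta\ge1$, and every Hüsler–Reiss stdf.*

The synthetic experiments of [GGP24] use the Gumbel copula. Its stdf is stably attainable from Gaussian noise, so the gap observed there is not explained by an obstruction valid at all network sizes. The following target does exhibit such an obstruction.

### 3.2 A two-factor model

For $\lambda>1$ and unit Pareto noise, the linear generator $(\lambda Z_1+Z_2,\ Z_1+\lambda Z_2)$ has stdf
$$\ell_\lambda(x)=\frac{\max(\lambda x_1,x_2)+\max(x_1,\lambda x_2)}{1+\lambda}.$$
Let $R_\ell(x)=x_1+x_2-\ell(x)$ be the limiting normalized probability of a joint exceedance.

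**Corollary 3.2.** *Every $\ell\in\mathcal L_2$ satisfies*
$$\operatorname{dist}(\ell,\ell_6)>\frac1{100},\qquad \sup_x\ \max\left(\frac{R_\ell(x)}{R_{\ell_\lambda}(x)},\frac{R_{\ell_\lambda}(x)}{R_\ell(x)}\right)\ge\Big(\frac\lambda{64}\Big)^{1/14}.$$

These bounds apply to almost every generator with exponential-power noise and unbounded outputs, whatever its size. The second shows that the unavoidable relative error on joint exceedances can be arbitrarily large.

### 3.3 Trained generators

Let $\vartheta$ collect the parameters of the generator and of a discriminator, and consider
$$\vartheta_j=\vartheta_{j-1}-\eta\,\Xi_j(\vartheta_{j-1}).$$
Assume that each random vector field $\Xi_j$ is $C^1$ on an open set of full measure. Assume also that $\vartheta_0$ has a density and is independent of the fields. Minibatch gradient descent-ascent on the usual GAN loss has this form, because network outputs are piecewise polynomial in the parameters.

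**Corollary 3.3.** *For almost every step size $\eta$, with probability one, the conclusions of Theorems 2.3 and 2.7 hold at every iteration.*

## 4 Conclusion

Gaussian generators do produce tail dependence, but for almost all weights it has a rigid form that no increase in size removes. The same form arises for every exponential-power noise, including those without exponential moments. Pareto noise has no such restriction.

Like the theory in [GGP24], these results concern the limiting stdf. They do not preclude a good fit at a fixed probability level. We have not treated other noises such as the lognormal, architectures with shared weights, or adaptive optimizers. An analogue of (2.4) for $d\ge3$ is also left open.

## A Theoretical background

### A.1 The space of stdfs

The spectral measure of (2.1) is the image of $d^{-1}(\sum_if_i)\mu$ under $f/\sum_if_i$. It is determined by $\ell$. The space $\mathcal S_d$ is compact, convergence in it is equivalent to weak convergence of spectral measures, and finitely supported spectral measures are dense [HF06, Fal19]. For two representations on the same space,
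$$\operatorname{dist}(\ell,\ell')\le\sum_i\|f_i-f_i'\|_{L^1(\mu)}.\tag{A.1}$$
In particular, a Laplace product depends continuously on its coefficients.

**Lemma A.1.** *Let $\ell\in\mathcal S_d$ and let $\Pi(t)>0$ be continuous and tend to $0$ as $t\to\infty$. Suppose that there are thresholds $T_{i,t}(\cdot)$ such that, for all nonempty $J\subset[d]$ and all $x$,*
$$\mathbb P\big(\exists i\in J:\ X_i>T_{i,t}(x_i)\big)\sim\Pi(t)\,\ell(x_J),$$
*where $x_J$ is completed by zeros. Then $X$ has stdf $\ell$.*

*Proof.* Fix $c>1$. For large $t$, the case $J=\{i\}$ gives
$$\{X_i>T_{i,t}(x_i/c)\}\subset\{1-F_i(X_i)\le\Pi(t)x_i\}\subset\{X_i>T_{i,t}(cx_i)\}.$$
Take unions over $i$, let $t\to\infty$, and then let $c\downarrow1$. □

### A.2 Hellinger transforms

Since $R_\ell(1,y)=\int\min(f_1,yf_2)\,\mathrm d\mu$, Fubini's theorem gives
$$H_\ell(s)=s(1-s)\int_0^\infty R_\ell(1,y)\,y^{s-2}\,\mathrm dy.\tag{A.2}$$
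By uniqueness of Mellin transforms, $H_\ell$ determines $\ell$. As $0\le R_\ell(1,y)\le\min(1,y)$, convergence of stdfs implies pointwise convergence of their transforms. The converse follows by compactness. If the densities $f_i$ are tensor products, $H_\ell$ is the product of the transforms of the factors.

## B Proofs of claims

### B.1 Local form of a network

We index hidden neurons by $k$ and write $u_k$ for their preactivations. A *pattern* assigns a sign $+$, $-$ or $0$ to each hidden neuron. Neurons of sign $0$ are called *critical*, and they form a set $K$.

Let $D_l$ be the diagonal matrix with entries $1,\kappa,0$ according to the signs in layer $l$. Set $P_0=\mathrm{Id}$ and $P_l=D_lW_lP_{l-1}$. For $k\in K$ in layer $l$, let $w_k$ be row $k$ of $W_lP_{l-1}$. Let $A_i$ be row $i$ of $W_LP_{L-1}$.

Wherever the noncritical neurons have the prescribed signs, induction on the layers gives
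$$\begin{aligned}u_k(z)&=w_k\cdot z+\beta_k+\sum_{j\in K,\ j\prec k}c_{kj}\,\sigma(u_j(z)),\qquad k\in K,\\ \mathcal G_i(z)&=A_i\cdot z+\beta_i'+\sum_{k\in K}c'_{ik}\,\sigma(u_k(z)).\end{aligned}\tag{B.1}$$
Here $j\prec k$ means that $j$ lies in an earlier layer. The coefficients $c_{kj},c'_{ik}$ depend only on $W$ and the pattern. The terms $\beta_k,\beta'_i$ are linear in $b$, and $\beta_k$ is the bias of neuron $k$ plus a combination of biases of noncritical neurons.

The map from $(w_k\cdot z+\beta_k)_{k\in K}$ to $(u_k)_{k\in K}$ is a triangular shear. It is therefore a homeomorphism that preserves Lebesgue measure.

We also need multipliers. Fix $i$, keep only row $i$ of $W_L$ and $b_L$, and choose real numbers $(\lambda_k)_{k\in K}$. Define backwards $q^{(L)}=1$, $p^{(l-1)}=W_l^\top q^{(l)}$, and
$$q_k=p_k,\quad \kappa p_k,\quad\text{or}\ -\lambda_k,\qquad\text{according as neuron $k$ has sign }+,\ -,\text{ or }0.$$
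Then $p^{(0)}=A_i-\sum_k\lambda_kw_k$. Summing the identities $q^{(l)}\cdot u^{(l)}=p^{(l-1)}\cdot h^{(l-1)}+q^{(l)}\cdot b_l$ gives, wherever (B.1) holds,
$$\mathcal G_i(z)=p^{(0)}\cdot z+\sum_lq^{(l)}\cdot b_l+\sum_{k\in K}\big[p_k\sigma(u_k(z))-q_ku_k(z)\big].\tag{B.2}$$

### B.2 Proof of Theorem 2.3

Let $g$ be the network with weights $W$ and zero biases. It is positively homogeneous, and its preactivations and outputs differ from those of $\mathcal G_\theta$ by bounded amounts. Hence $\mathcal G_i$ is unbounded above if and only if
$$m_i:=\max_{\|z\|_\tau\le1}g_i(z)>0 .$$

Suppose $m_i>0$ and let $v$ be a maximizer. Then $\|v\|_\tau=1$, and every layer $h^{(l)}(v)$ of $g$ is nonzero. We attach the following objects to $v$.

- The pattern of $g$ at $v$. It satisfies $w_k\cdot v=0$ and $P_lv=h^{(l)}(v)$.
- The support $S$ of $v$, and the vector $n\in\mathbb R^S$ with $n_j=\operatorname{sgn}(v_j)|v_j|^{\tau-1}$. It satisfies $n\cdot v=1$.
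- The subspace $\mathcal F=\{y\in\mathbb R^S:\ n\cdot y=0,\ w_k\cdot y=0\ \forall k\in K\}$.
- The maps $\hat u$ and $\hat g$, defined on all of $\mathbb R^N$ by (B.1) with zero biases.

For small $y$, we have $g(v+y)=g(v)+\hat g(y)$, and the critical preactivations of $g$ at $v+y$ equal $\hat u(y)$.

**Lemma B.1.** *For almost every $W$ and every $i$ with $m_i>0$:*

*(a) the maximizer $v$ is unique;*

*(b) the restrictions to $S$ of $n$ and of the $w_k$, $k\in K$, are linearly independent;*

*(c) there are a separable gauge $\phi_i$ on $\mathbb R^K$ and a vector $\gamma_i$ vanishing on $S$ such that*
$$\hat g_i(y)=m_i\big[n\cdot y+\gamma_i\cdot y-\phi_i(\hat u(y))\big];$$

*(d) $S=[N]$ if $\tau>1$, $\mathcal F=\{0\}$ if $\tau\le1$, and $\|\gamma_i\|_\infty<1$ if $\tau=1$.*

*Proof.* **Uniqueness.** The function $W\mapsto m_i$ is locally Lipschitz, so it is differentiable almost everywhere. We show that it is not differentiable at $W$ if there are two maximizers $v\ne v'$.

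Suppose first that $h^{(l)}(v')=c_lh^{(l)}(v)$ for all $l<L$. Then $c_0=-1$. If $c_{l-1}<0$, the preactivations of layer $l$ at $v$ and $v'$ have opposite signs, so $h^{(l)}(v)\cdot h^{(l)}(v')\le0$ and $c_l<0$. Thus $g_i(v')=c_{L-1}m_i<0$, which is absurd.

So $h^{(l)}(v)$ and $h^{(l)}(v')$ are independent for some $l<L$. Choose a matrix $M$ that fixes the first and annihilates the second. Replacing $W_{l+1}$ by $W_{l+1}(\mathrm{Id}+\varepsilon M)$ multiplies $g_i(v)$ by $1+\varepsilon$ and leaves $g_i(v')$ unchanged. The new maximum is at least $m_i(1+\varepsilon^+)$, which excludes differentiability at $\varepsilon=0$.

**Independence.** There are finitely many patterns and supports. Fix one of each, and fix $k\in K$ in layer $l$. Row $k$ of $W_l$ enters none of the matrices $P_{l'}$, hence none of the $w_j$ with $j\ne k$. As this row varies, $w_k|_S$ runs linearly over the row space of $P_{l-1}|_S$.

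Outside a null set, $w_k|_S$ can therefore lie in the span of the other $w_j|_S$ only if that span contains the whole row space. This is impossible, because $w_j\cdot v=0$ whereas $P_{l-1}v\ne0$. Finally, $n$ is independent of the $w_k|_S$ since $n\cdot v=1$. This proves (b).

**First-order conditions.** From $g_i\le m_i\|\cdot\|_\tau$, with equality at $v$, we get
$$\hat g_i(y)\le m_i\,n\cdot y\qquad\text{for }y\in\mathbb R^S.\tag{B.3}$$
On $\mathcal F$ the left side is $A_i\cdot y$, so $A_i\perp\mathcal F$. Hence
$$A_i=m_i(n+\gamma_i)+\sum_k\lambda_kw_k$$
with $\gamma_i$ vanishing on $S$. The coefficient of $n$ is found by taking the scalar product with $v$. Now (B.2) gives the formula in (c), with
$$m_ia_{ik}=q_k-p_k,\qquad m_i\bar a_{ik}=\kappa p_k-q_k.$$
By (b), $\hat u$ maps $\mathbb R^S$ onto $\mathbb R^K$, so (B.3) shows that these coefficients are nonnegative. It remains to prove that they are positive, and to prove (d).

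**The case $\tau\le1$.** On $\mathbb R^S$, the function $V$ is concave near $v$, with gradient $n$ at $v$. So $\|v+y\|_\tau\le1$ for small $y\in\mathbb R^S$ with $n\cdot y=0$. By (a), $\phi_i(\hat u(y))>0$ for all such $y\neq0$. With (b), this gives $\mathcal F=\{0\}$ and $a_{ik},\bar a_{ik}>0$.

Let $\tau=1$ and $j\notin S$. By (b), there is $y$ supported on $S\cup\{j\}$ with $y_j=\pm1$, $n\cdot y=-1$ and $\hat u(y)=0$. For small $\varepsilon>0$, we have $\|v+\varepsilon y\|_1=1$ and $g_i(v+\varepsilon y)=m_i(1-\varepsilon\pm\varepsilon\gamma_{ij})$. So $|\gamma_{ij}|<1$ by (a).

**The case $\tau>1$.** The norm is differentiable at $v$, so (B.3) holds on $\mathbb R^N$. By (b), we can prescribe $y$ off $S$ while keeping $\hat u(y)=0$. This forces $\gamma_i=0$, so $p^{(0)}=m_in$.

We must exclude the following degeneracies: $S\ne[N]$, or $q_k=p_k$ for some $k\in K$, or $q_k=\kappa p_k$ for some $k\in K$. Fix a pattern, a support and one degeneracy. We count dimensions, keeping only output $i$, so that $N_L=1$. Let $N_h$ be the number of hidden neurons.

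A *state* consists of a pair $(v,m)$ with $\|v\|_\tau=1$, support $S$ and $m>0$, a pair $(u_k,p_k)$ for each noncritical neuron, and a pair $(p_k,q_k)$ for each critical neuron. Together with the pattern, it determines all vectors $h^{(l)},u^{(l)},p^{(l)},q^{(l)}$, where $h^{(0)}=v$, $p^{(0)}=mn$, $u^{(L)}=m$ and $q^{(L)}=1$. The degenerate states form a smooth manifold of dimension at most $N+2N_h-1$.

A state that comes from a network also satisfies
$$p^{(l)}\cdot h^{(l)}=q^{(l)}\cdot u^{(l)}=m,\qquad l\in[L-1].$$
The first equality is automatic. The $L-1$ remaining equations involve disjoint sets of neuron variables, and have nonzero gradients in these variables because $m>0$. They cut out a manifold of dimension at most $N+2N_h-L$.

Given such a state, $W_l$ must solve
$$W_lh^{(l-1)}=u^{(l)},\qquad W_l^\top q^{(l)}=p^{(l-1)}.$$
The vectors $h^{(l-1)}$ and $q^{(l)}$ are nonzero, and the one compatibility condition $q^{(l)}\cdot u^{(l)}=p^{(l-1)}\cdot h^{(l-1)}$ holds. So the solutions form an affine space of codimension $N_l+N_{l-1}-1$, which depends smoothly on the state. These codimensions sum to $N+2N_h-L+1$.

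The pairs (state, weights) therefore form a manifold of dimension strictly less than that of the weight space. Its projection on the weight space is null. □

Fix $W$ satisfying (a)–(d), and any $b$. Group the unbounded outputs into blocks according to their maximizer. Fix a block $I$ with maximizer $v$. The objects $K,S,n,\mathcal F,\hat u$ are common to the block.

By (b), there is $z_0\in\mathbb R^S$ with $w_k\cdot z_0=-\beta_k$ for all $k\in K$. For small $\delta$ and large $t$, (B.1) holds on the ball $B_t=\{|z-tv|\le\delta t\}$. There it reads
$$\mathcal G_i(z)=\hat g_i(z-z_0)+c_i$$
for some real constants $c_i$. For $s\in\mathbb R$, set
$$E_{i,t}(s)=\{z:\ \mathcal G_i(z)>c_i+m_i(t+t^{1-\tau}s)\}.$$

**Lemma B.2.** *There are separable gauges $\Phi_i$, $i\in I$, on some $\mathbb R^r$ with $r\le N-1$, and a continuous function $\Pi$ with $\log\Pi(t)\sim-t^\tau/\tau$, such that for small $\delta$ and all nonempty $J\subset I$,*
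$$\mathbb P\Big(Z\in B_t\cap\bigcup_{i\in J}E_{i,t}(s_i)\Big)\sim\Pi(t)\int_{\mathbb R^r}\max_{i\in J}e^{-s_i-\Phi_i},\qquad \mathbb P\big(Z\in E_{i,t}(s_i)\setminus B_t\big)=o(\Pi(t)).$$

*Proof.* On $E_{i,t}(s_i)$ we have $g_i(z/t)\ge m_i-o(1)$. By (a) and compactness, there is $\eta>0$ such that $\|z\|_\tau>(1+\eta)t$ on $E_{i,t}(s_i)\setminus B_t$ for large $t$. As $V(Z)$ has a Gamma law, this set has probability at most $\exp(-(1+\eta)^\tau t^\tau/\tau+o(t^\tau))$. This gives the second claim once $\Pi$ is constructed.

Let $\mathcal E$ be the orthogonal complement of $\mathcal F$ in $\mathbb R^S$. The map $\xi\mapsto(n\cdot\xi,\hat u(\xi))$ is a homogeneous homeomorphism from $\mathcal E$ onto $\mathbb R\times\mathbb R^K$, with constant Jacobian. Integrating first in $n\cdot\xi$ gives
$$\int_{\mathcal E}e^{-n\cdot\xi}\,\mathbf 1\{\exists i\in J:\ \hat g_i(\xi)>m_is_i\}\,\mathrm d\xi=C\int_{\mathbb R^K}\max_{i\in J}e^{-s_i-\phi_i},\tag{B.4}$$
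with $C$ independent of $J$ and $s$. Homogeneity also gives $|n\cdot\xi|+\phi_i(\hat u(\xi))\ge2c|\xi|$ on $\mathcal E$. Consequently, for $M\ge0$,
$$\hat g_i(\xi)\ge-m_iM\quad\Longrightarrow\quad n\cdot\xi\ge c|\xi|-2M.\tag{B.5}$$

**The case $\tau>1$.** Let $z_t$ minimize $V$ on $z_0+tv+\mathcal F$. By strict convexity, $z_t$ is continuous in $t$ and $z_t/t\to v$. The vector $n_t=\nabla V(z_t/t)$ is orthogonal to $\mathcal F$ and tends to $n$. Write
$$z=z_t+t^{1-\tau}\xi+t^{1-\tau/2}\zeta,\qquad \xi\in\mathcal E,\ \zeta\in\mathcal F.$$
For fixed $(\xi,\zeta)$, this point lies in $B_t$ for large $t$. Within $B_t$, the event $E_{i,t}(s_i)$ is $\{\hat g_i(\xi)>m_is_i\}$. By Taylor's formula, for some $\bar v$ between $z_t/t$ and $z/t$,
$$V(z)-V(z_t)=n_t\cdot\xi+\tfrac12\big(t^{-\tau/2}\xi+\zeta\big)^\top\nabla^2V(\bar v)\big(t^{-\tau/2}\xi+\zeta\big).$$
This tends to $n\cdot\xi+\frac12\zeta^\top\nabla^2V(v)\zeta$. Since $S=[N]$, the Hessian is continuous and positive definite near $v$. With (B.5), we get $V(z)-V(z_t)\ge c(|\xi|+|\zeta|^2)-C$ on the event. Dominated convergence and (B.4) give the claim with $\Phi_i=\phi_i$.

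**The case $\tau<1$.** Now $\mathcal E=\mathbb R^S$. Put $z_t=z_0+tv$ and write $z=z_t+t^{1-\tau}\xi+\zeta$, with $\xi\in\mathbb R^S$ and $\zeta$ supported off $S$. Within $B_t$, the event is $\{\hat g_i(\xi+t^{\tau-1}\zeta)>m_is_i\}$. Its indicator converges almost everywhere to that of $\{\hat g_i(\xi)>m_is_i\}$. Moreover,
$$V(z)-V(z_t)=\bar n\cdot\xi+V(\zeta),$$
where $|\bar n-n|\le C\delta$, and $\bar n\to n$ for fixed $\xi$.

On $B_t$ we have $t^{\tau-1}|\zeta_j|\le\delta^{1-\tau}|\zeta_j|^\tau$. Since $\hat g_i$ is Lipschitz, (B.5) applies on the event with $M=|s_i|+C\delta^{1-\tau}V(\zeta)$. For small $\delta$, it follows that $V(z)-V(z_t)\ge c(|\xi|+V(\zeta))-C$. Dominated convergence again gives $\Phi_i=\phi_i$.

**The case $\tau=1$.** Use the same coordinates. On $B_t$ we have exactly $V(z)-V(z_t)=n\cdot\xi+\|\zeta\|_1$, and the event $\{\hat g_i(\xi+\zeta)>m_is_i\}$ does not depend on $t$. The change of variables to $(n\cdot\xi,\hat u(\xi+\zeta),\zeta)$ has constant Jacobian. Integrating out $n\cdot\xi$ gives the claim with
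$$\Phi_i(u,\zeta)=\phi_i(u)+\|\zeta\|_1-\gamma_i\cdot\zeta,$$
which is a separable gauge by (d).

In all cases $\Pi(t)$ is a constant times a power of $t$ times $e^{-V(z_t)}$. The bound $r\le N-1$ follows from $|K|\le|S|-1$. □

Take $s_i=\log(x_i^{-1}\int e^{-\Phi_i})$. By Lemma A.1, the outputs of the block have as stdf the Laplace product $\ell_I$ defined by the $\Phi_i$, which do not depend on $b$.

Up to probability $o(\varepsilon)$, the event $\{\exists i\in I:1-F_i(X_i)\le\varepsilon x_i\}$ forces $Z$ into the cone spanned by the $\delta$-ball around $v$. For small $\delta$, the cones of different blocks are disjoint. The probabilities add up, which proves (2.3). ■

### B.3 Proof of Theorem 2.5

**Necessity.** By Theorem 2.3, it suffices to show that the sums (2.3) lie in $\mathcal L_d$. Give each block its own integration variables, and give outputs outside the block the coefficient $1$ on these variables. Add one more factor, with $a_i=\bar a_i=M^j$ for $i$ in the $j$th block.

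The resulting Laplace product has margin $\ell_I$ on each block. As $M\to\infty$, $\int\min(f_i,f_{i'})\to0$ for $i,i'$ in different blocks. The Laplace product therefore converges to $\sum_I\ell_I$.

**Sufficiency.** Take a Laplace product with $r\ge1$ factors. This is no restriction, since a factor common to all outputs changes nothing. Let $N=r+1$ and $v^*=N^{-1/\tau}(1,\dots,1)$. Let $w_1,\dots,w_r$ be a basis of $(v^*)^\perp$, and let $n(v)$ be the gradient of $\|\cdot\|_\tau$ at $v$. Set
$$g_i(z)=n(v^*)\cdot z-M\phi_i(w_1\cdot z,\dots,w_r\cdot z).$$
We have $z_j=(\sigma(z_j)-\sigma(-z_j))/(1+\kappa)$, and $u^\pm$ are linear combinations of $u$ and $\sigma(u)$. So $g$ is a network with one hidden layer, whose preactivations are the $\pm z_j$ and the $w_k\cdot z$.

For $v=v^*$ and $z$ nearby on the unit sphere of $\|\cdot\|_\tau$,
$$|n(v)\cdot z-1|\le C|z-v|^2,\qquad \phi_i(w_1\cdot z,\dots,w_r\cdot z)\ge c|z-v|.\tag{B.6}$$
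The only other zero of the gauge term on the sphere is $-v^*$, where $g_i=-1$. For large $M$, $v^*$ is thus the unique maximizer of each $g_i$.

Fix a small neighbourhood $U$ of $v^*$ in the sphere, and perturb all weights slightly. All maximizers stay in $U$, where the neurons $\pm z_j$ keep their signs. The perturbed $w_k$ have a single common zero $v\in U$, which depends continuously on the weights. Expanding $A_i$ in the basis $n(v),w_1,\dots,w_r$ gives, on $U$,
$$g_i(z)=g_i(v)\big[n(v)\cdot z-\tilde\phi_i(w_1\cdot z,\dots,w_r\cdot z)\big],$$
where the coefficients of $\tilde\phi_i$ are close to those of $M\phi_i$. The bounds (B.6) hold uniformly under the perturbation, so $v$ is the unique maximizer.

Properties (a)–(d) now hold, with $S=[N]$ and $\mathcal F=\{0\}$. By Lemmas B.2 and A.1, for all biases, the stdf is the Laplace product of the $\tilde\phi_i$. Multiplying all gauges by $M$ leaves (2.2) unchanged, so this stdf is close to the target.

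**Pareto noise.** Let $L=1$ and let $W$ have positive entries. If the Pareto index is $\alpha$, the classical formula for factor models [EKS12] gives, for every $b$, the stdf
$$\sum_{j\in[N]}\max_{i\in[d]}\ x_i\,\frac{W_{ij}^\alpha}{\sum_{j'}W_{ij'}^\alpha}.$$
These stdfs are continuous in $W$ and dense in $\mathcal S_d$. ■

### B.4 Proof of Theorem 2.6

Let $\Psi_s(t)$ be the integrand in (2.4). By analyticity, it suffices to prove (2.4) for $s\in(0,1)$. Set
$$\mathcal J(t)=\log\big(st+(1-s)(1-t)\big)-s\log t-(1-s)\log(1-t).$$
Then $\mathcal J(1/2)=0$ and $\mathcal J'(t)=\Psi_s(t)\frac{2t-1}{t(1-t)}$. Hence $\mathcal J(t)=\int_{\langle t\rangle}\Psi_s\,\mathrm d\nu$, where $\langle t\rangle$ is the interval between $1/2$ and $t$, and $\nu(\mathrm dt)=\frac{|2t-1|}{t(1-t)}\mathrm dt$.

**One factor.** For a single factor with coefficients $a_i,\bar a_i$, direct integration gives
$$-\log H(s)=\mathcal J(t_1)+\mathcal J(t_2)-\mathcal J(t_3),$$
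where
$$t_1=\frac{a_1}{a_1+a_2},\qquad t_2=\frac{\bar a_1}{\bar a_1+\bar a_2},\qquad t_3=\frac{a_1+\bar a_1}{a_1+a_2+\bar a_1+\bar a_2}.$$
Since $t_3$ lies between $t_1$ and $t_2$, we have $\langle t_3\rangle\subset\langle t_1\rangle\cup\langle t_2\rangle$. So (2.4) holds with the positive measure
$$\rho=(\mathbf 1_{\langle t_1\rangle}+\mathbf 1_{\langle t_2\rangle}-\mathbf 1_{\langle t_3\rangle})\,\nu.$$
For several factors, these measures add.

**Limits.** Let Laplace products with measures $\rho_j$ converge to $\ell\ne x_1+x_2$. Then $H_\ell(1/2)>0$. Since $\Psi_{1/2}\equiv1/2$, the masses of the $\rho_j$ are bounded. Each $\Psi_s$ is continuous on $[0,1]$, so a weak limit point of $(\rho_j)$ represents $\ell$.

**Converse.** The measures that represent elements of $\mathcal L_2$ form a set closed under sums and weak limits. It suffices to show that it contains $c\delta_t$ for $c>0$ and $t\in(0,1)\setminus\{1/2\}$.

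Take $(a_1,a_2)=(t,1-t)$ and $\bar a_1=\bar a_2=\varepsilon$. The associated measure is $\nu$ restricted to the interval between $t_3$ and $t$, which shrinks to $t$ as $\varepsilon\to0$. For large $r$, choose $\varepsilon$ so that its mass is $c/r$. Then $r$ copies of this factor give a measure converging to $c\delta_t$. Letting $c\to\infty$ gives $x_1+x_2$.

**Consequences.** Both are trivial for $x_1+x_2$. Otherwise, monotonicity follows from
$$\operatorname{Re}\Psi_{1/2+\mathrm i\omega}(t)=\frac12\cdot\frac{1+4\omega^2}{1+4\omega^2(2t-1)^2},$$
which is nondecreasing in $|\omega|$.

Let $\pi$ be the image of $\sqrt{f_1f_2}\,\mu$ under $\log(f_1/f_2)$, and let $\check\pi$ be its reflection. The atoms of $\pi$ correspond to the interior atoms of the spectral measure. The Fourier transform of $\pi*\check\pi$ is $|H_\ell(1/2+\mathrm i\omega)|^2$, which has a limit as $|\omega|\to\infty$. For $y\neq0$, it follows that
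$$(\pi*\check\pi)(\{y\})=\lim_{T\to\infty}\frac1{2T}\int_{-T}^Te^{-\mathrm i\omega y}\,|H_\ell(1/2+\mathrm i\omega)|^2\,\mathrm d\omega=0.$$
So $\pi$ cannot have two atoms. ■

### B.5 Proof of Theorem 2.7

Bounded outputs lead to a second family of stdfs. Let $r\ge1$ and let $\mathcal D\subset\mathbb R^r$ be a product of copies of $\mathbb R$ and $[0,\infty)$. Let $\phi_i$ be separable gauges, scaled so that $\{u\in\mathcal D:\phi_i(u)<1\}$ has volume one. We call
$$\ell(x)=\operatorname{vol}\{u\in\mathcal D:\ \exists i,\ \phi_i(u)^r<x_i\}$$
a *volume model*. If $U$ has density $e^{-\phi_1}/r!$ on $\mathcal D$, polar coordinates give
$$\ell(x)=\mathbb E\max_i\ x_i\big(\phi_1(U)/\phi_i(U)\big)^r,\tag{B.7}$$
so $\ell$ is a stdf.

**Lemma B.3.** *Let the noise be exponential-power or uniform. For almost every $\theta$, if no output has an atom at its upper endpoint, then the stdf exists and has the form (2.3), where each $\ell_I$ is a Laplace product or a volume model.*

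*Proof.* Let $Q$ be the support of the noise. Section B.2 handles the unbounded outputs. An output bounded above on $Q$ is piecewise affine, so it attains its maximum $\mu_i$ on a finite union of polyhedra $\mathcal M_i$.

**Blocks.** The set $h^{(L-1)}(Q)$ is a finite union of polyhedra. Almost every linear form that is bounded above on it has a unique maximizer there. For almost every $\theta$, each $\mathcal M_i$ is therefore a fibre of $h^{(L-1)}$ in $Q$. Two such sets are equal or disjoint. We group the bounded outputs into blocks with a common set $\mathcal M$.

**Charts.** At $z\in Q$, take the pattern of $\mathcal G_\theta$ at $z$. Consider the critical preactivations together with the slacks $1\mp z_j$ of the facets of $Q$ that contain $z$. A linear relation among the $w_k$ and the normals of these facets would impose a nontrivial affine relation on the $\beta_k$, hence on $b$. There are finitely many patterns and faces, so for almost every $b$ no such relation occurs at any $z$.

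These functions, completed by affine forms vanishing at $z$, thus form a chart with constant Jacobian. By (B.1), $\mathcal G_i-\mathcal G_i(z)$ is in this chart a sum of positively homogeneous functions of one coordinate each. If $z\in\mathcal M_i$, all these functions are nonpositive. Those of the completing coordinates are linear, so they vanish.

Call a coordinate *binding* if its function vanishes only at $0$. In the chart, $\mathcal M_i$ is a product, with a point for each binding coordinate and a line or half-line for each other coordinate. So all outputs of a block have the same binding coordinates at $z$.

**Independence of the base point.** For $z\in\mathcal M_i$, the above shows that $A_i$ is a combination of the $w_k$ and of the facet normals. Choose the $\lambda_k$ so that $p^{(0)}$ is a combination of the normals. By (B.2), the one-coordinate functions are $p_k\sigma(u)-q_ku$ for a neuron and $-|p^{(0)}_j|u$ for a facet, and
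$$\mu_i=\|p^{(0)}\|_1+\sum_lq^{(l)}\cdot b_l.$$
For fixed $W$, only finitely many $q$ can arise, and $q$ determines $p$. Distinct $q$ give distinct right-hand sides for almost every $b$. Hence $(p,q)$ is the same at all points of $\mathcal M_i$.

The binding coordinates are the neurons with $q_k\notin\{p_k,\kappa p_k\}$ and the facets $\{z_j=\operatorname{sgn}p^{(0)}_j\}$ with $p_j^{(0)}\ne0$. So their number $r$, their range $\mathcal D$, and the sum $-\phi_i$ of their functions do not depend on $z$. The set $\mathcal M$ has dimension $N-r$. As there is no atom at the endpoint, $r\ge1$.

**Asymptotics.** Let $\chi\ge0$ be continuous with compact support in one of these charts, and let $J$ be a nonempty subset of the block. Rescale the binding coordinates by $\varepsilon$. Dominated convergence gives
$$\varepsilon^{-r}\,\mathbb E\big[\chi(Z)\,\mathbf 1\{\exists i\in J:\ \mu_i-\mathcal G_i(Z)<\varepsilon y_i\}\big]\to C_\chi\operatorname{vol}\{u\in\mathcal D:\ \exists i\in J,\ \phi_i(u)<y_i\}.\tag{B.8}$$
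Here $C_\chi$ is the integral over $\mathcal M$, in the chart, of $\chi$ times the noise density times the Jacobian. It does not depend on $J$ or $y$.

Hoffman's bound [Hof52] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining inequalities. Apply it on each affine piece of $\mathcal G_i$ that meets $\mathcal M$. For small $\varepsilon$, the set $\{\mu_i-\mathcal G_i<\varepsilon\}$ misses the other pieces, so it lies within distance $C\varepsilon$ of $\mathcal M$. Its part outside the ball of radius $R$ has probability at most $\eta(R)\varepsilon^r$, with $\eta(R)\to0$ as $R\to\infty$.

A partition of unity now extends (B.8) to $\chi=1$, with $0<C_1<\infty$. By Lemma A.1, the stdf of the block is a volume model.

Inside a fixed ball, the exceedance events of distinct bounded blocks are eventually disjoint, and those of unbounded blocks are eventually empty. Letting $R\to\infty$ shows that the contributions of all blocks add up. □

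Let $\mathcal R_d$ be the closure of the set of all sums (2.3) of Laplace products and volume models. Lemma B.3 gives part 1. Each bivariate margin of an element of $\mathcal R_d$ belongs to $\mathcal L_2$ or is a limit of volume models.

Let $\ell_*\in\mathcal S_2$ have a spectral measure as in part 2. By Theorem 2.6, $\ell_*\notin\mathcal L_2$. Suppose that a sequence of volume models converges to $\ell_*$.

With $U$ as in (B.7), the $r$ terms of $\phi_1(U)$ are independent standard exponentials, independent of the signs of the $U_k$. Hence $T=\phi_1(U)$ has law $\mathrm{Gamma}(r)$, and
$$\varrho:=\frac{\phi_2(U)}{\phi_1(U)}=\sum_{k\in[r]}Y_k\Lambda_k.$$
Here $Y$ is uniform on the simplex and independent of $\Lambda$, and each $\Lambda_k$ takes at most two values. By (B.7) and weak convergence of spectral measures, $\varrho^{-r}$ converges in law to a variable with finitely many values in $(0,\infty)$, at least three. Along a subsequence, one of two cases occurs.

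- **$r\to\infty$.** Then $r\log\varrho$ is tight and $T/r\to1$ in probability. So $e^{\phi_1(U)-\phi_2(U)}=e^{-T(\varrho-1)}$ has the same limit law as $\varrho^{-r}$. The stdfs $x_1+x_2-\mathbb E\min(x_1,x_2e^{\phi_1(U)-\phi_2(U)})$ therefore converge to $\ell_*$. They have the form (2.2) on $\mathcal D$, so they belong to $\mathcal L_2$, as one sees by letting $\bar a_{ik}\to\infty$ on the half-line coordinates. This contradicts $\ell_*\notin\mathcal L_2$.
- **$r$ is constant.** The variables $\Lambda_k\le\varrho/Y_k$ are tight. Along a further subsequence, $\varrho$ converges in law to $\sum_kY_k\Lambda_k^*$, where each $\Lambda_k^*$ takes at most two values. Given $\Lambda^*$, this sum has no atom unless all $\Lambda_k^*$ are equal. Since its law is discrete, it equals $\Lambda_1^*$ almost surely. It then takes at most two values, a contradiction.

This proves part 2. Finally, consider the stdfs $\sum_j\max_ix_i\gamma_{ij}$ with finitely many terms, all $\gamma_{ij}>0$, and at least three distinct ratios $\gamma_{1j}/\gamma_{2j}$. They are dense in $\mathcal S_d$ and lie outside the closed set $\mathcal R_d$. So $\mathcal R_d$ is nowhere dense. ■

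### B.6 Proof of Proposition 2.8

Let $(Y,Z')\in\mathbb R\times\mathbb R^{r+1}$ be standard Gaussian. Let $X_i=Y-\varphi_i(Z')$, where $\varphi_i$ is continuous, positively homogeneous and positive away from $0$.

The ratio $\mathbb P(Y>t+s/t)/\mathbb P(Y>t)$ tends to $e^{-s}$, and is at most $e^{-s}$ for $s\ge0$. Conditioning on $Z'=u/t$ and using dominated convergence gives
$$\mathbb P(\exists i\in J:\ X_i>t+s_i/t)\sim\frac{\mathbb P(Y>t)}{(\sqrt{2\pi}\,t)^{r+1}}\int\max_{i\in J}e^{-s_i-\varphi_i}.$$
By Lemma A.1, the stdf of $X$ is (2.2) with $\varphi_i$ in place of $\phi_i$. For the example of the Introduction, this gives the coefficient $\int_0^\infty\min(e^{-u},2e^{-2u})\,\mathrm du=3/4$.

Now let $\psi_i$ be bounded continuous functions on $\mathbb R$ with finitely many affine pieces. For $u=(u_0,\dots,u_r)$, set
$$\bar u=\frac1r\sum_{k=1}^r|u_k|,\qquad \varphi_i(u)=\|u\|_1-\bar u\,\psi_i(u_0/\bar u),$$
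where the last term is $0$ if $\bar u=0$. For large $r$, we have $\varphi_i\ge\|\cdot\|_1/2$. The last term is a linear combination of $\bar u$ and of functions $(u_0-t\bar u)^+$. So $X$ is the output of a network with two hidden layers.

Its D-norm has a generator with coordinates proportional to $\exp(\bar U\psi_i(U_0/\bar U))$, where the $U_k$ are independent standard Laplace variables. As $r\to\infty$, $\bar U\to1$ with bounded exponential moments. These coordinates thus converge in $L^1$ to $e^{\psi_i(U_0)}$.

Any generator of a D-norm can be realized as a function of $U_0$, and the variables $e^{\psi(U_0)}$ are dense among the nonnegative integrable functions of $U_0$. Inequality (A.1) concludes the proof. ■

### B.7 Proofs for Section 3

*Proof of Proposition 3.1.* Let $E_k$ be independent standard exponentials and let $c_{ik}<1$. A D-norm generator with coordinates proportional to $\exp(\sum_kc_{ik}E_k)$ gives the Laplace product with $a_{ik}=\bar a_{ik}=1-c_{ik}$.

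For $\beta>1$, the Gumbel stdf has a generator proportional to $(e^{Y_i/\beta})$, with independent standard Gumbel variables $Y_i$. The sum $\sum_{k\le r}E_k/k$ has the law of $\max_{k\le r}E_k$. After subtracting $\log r$, it converges to the Gumbel law, and its tail is bounded by $e^{-y}$. This gives the uniform integrability needed for convergence of the stdfs. The case $\beta=1$ follows by closure.

Hüsler–Reiss generators are proportional to $(e^{Y_i})$ with $Y$ Gaussian. They are limits of the same type, by the central limit theorem for the sums $r^{-1/2}\sum_{k\le r}(E_k-1)$, whose exponential moments converge. □

*Proof of Corollary 3.2.* We have $H_{\ell_\lambda}(s)=(\lambda^s+\lambda^{1-s})/(1+\lambda)$.

Let $\varepsilon=\operatorname{dist}(\ell,\ell_6)$. For $y\le1/6$ we have $R_{\ell_6}(1,y)=y$. The function $y-R_\ell(1,y)$ is nonnegative, convex and zero at $0$. Hence $|R_\ell-R_{\ell_6}|(1,y)\le\varepsilon\min(1,6y)$ on $[0,1]$. Treating $y\ge1$ symmetrically, (A.2) gives
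$$|H_\ell-H_{\ell_6}|(1/2+\mathrm i\omega)\le(1/4+\omega^2)(8\sqrt6-4)\,\varepsilon.$$
Now $H_{\ell_6}(1/2+\mathrm i\omega)=\frac{2\sqrt6}7\cos(\omega\log6)$. It vanishes at $\omega_0=\pi/(2\log6)$ and has modulus $2\sqrt6/7$ at $2\omega_0$. The monotonicity in Theorem 2.6 yields
$$\frac{2\sqrt6}7\le\Big(\frac12+5\omega_0^2\Big)(8\sqrt6-4)\,\varepsilon\le68\,\varepsilon,$$
so $\varepsilon>1/100$.

Next, $\Psi_{1/4}+\Psi_{3/4}\ge3/4=\frac32\Psi_{1/2}$, so
$$H_\ell(1/4)\,H_\ell(3/4)\le H_\ell(1/2)^{3/2}.$$
On the other hand, $H_{\ell_\lambda}(1/4)=H_{\ell_\lambda}(3/4)\ge\lambda^{-1/4}$ and $H_{\ell_\lambda}(1/2)\le2\lambda^{-1/2}$. If $M^{-1}\le R_\ell/R_{\ell_\lambda}\le M$, then (A.2) gives $M^{-2}\lambda^{-1/2}\le(2M)^{3/2}\lambda^{-3/4}$. This is $\lambda\le64M^{14}$. □

*Proof of Corollary 3.3.* The argument is of the kind used in [BP20]. Condition on the fields. Wherever $\Xi_j$ is $C^1$, $\det(\mathrm{Id}-\eta D\Xi_j(\vartheta))$ is a nonzero polynomial in $\eta$. By Fubini's theorem, for almost every $\eta$, each update is a local diffeomorphism at almost every $\vartheta$. It therefore preserves absolute continuity, and almost surely no iterate falls in the exceptional null sets. A second use of Fubini's theorem removes the conditioning. □
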